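# On Exceptional Right-Hand Sides of a Nonconvex Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei and Yao extended the end set criterion for the strong basic constraint qualification (strong BCQ) to a locally Lipschitz inequality, assuming that the Clarke subdifferential lies in the Clarke normal cone to the solution set. We determine how far this assumption can be removed for the inequalities $\phi(x)\le r$. On a separable Banach space of dimension at least two, the sets of right-hand sides for which the assumption fails at some point are exactly the meagre analytic subsets of $\mathbb R$. The same holds for the criterion itself. For locally Lipschitz functions on $\mathbb R^n$, $n\ge2$, without Clarke critical points, the failure sets of the assumption are exactly the meagre $F_\sigma$ sets. We construct a Lipschitz function on $\mathbb R^n$, $n\geq 2$, such that, for almost every $r$, strong BCQ holds at every boundary point although the end set of the subdifferential has distance zero from the origin. On $\ell^\infty$ and on sufficiently large Hilbert spaces the assumption can fail at every point of the space. Fréchet BCQ can fail somewhere on every level of a planar Lipschitz function without Clarke critical points.

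## 1 Introduction

Constraint qualifications allow one to compute the normal cone to a feasible set from the subdifferential of the constraint. For a continuous convex function $\phi$ on a Banach space $X$, the inequality $\phi(x)\le0$ with solution set $S$ satisfies the basic constraint qualification (BCQ) at $x\in{\rm bd}(S)$ when $N(S,x)=[0,+\infty)\partial\phi(x)$. Zheng and Ng [14] introduced a quantitative form, strong BCQ, to characterize metric regularity. Hu [7] showed that, under BCQ, the best constant in strong BCQ is the reciprocal of the distance from the origin to the end set $E[\partial\phi(x)]$.

Nonconvex versions were studied by Huang, He and Wei [8] for generalized equations and by Wei and Yao [13] for one inequality. Put $S_r:=\{x:\phi(x)\le r\}$. For locally Lipschitz $\phi$, the *Clarke BCQ* and the *Clarke $\tau$-strong BCQ* at $x\in{\rm bd}(S_r)$ are, respectively,
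$$N_c(S_r,x)\subset[0,+\infty)\partial_c\phi(x)\quad\text{and}\quad N_c(S_r,x)\cap B_{X^*}\subset[0,\tau]\partial_c\phi(x).$$
By [13, Corollary 3.1], Hu's criterion
$$\text{Clarke $\tau$-strong BCQ}\iff\text{Clarke BCQ and }\ d(0,E[\partial_c\phi(x)])\ge1/\tau\tag{1.1}$$
remains valid provided that
$$\partial_c\phi(x)\subset N_c(S_r,x).\tag{1.2}$$
The same assumption appears in [13, Theorem 3.4(ii), Corollaries 3.4 and 3.5]. It is also what turns Clarke BCQ into an equality. Without it, [13, Theorem 3.1] uses the end set of $\partial_c\phi(x)\cap N_c(S_r,x)$, so the constant is no longer read from the subdifferential alone. Wei and Yao prove (1.2) for regular functions and observe that it fails for $-|x|$ at the origin. The end set estimate of error bound moduli by Li, Meng and Yang [10] also assumes regularity.

The function $-|x|$ violates (1.2) for only one value of $r$. For sufficiently smooth data, Sard's theorem shows that constraint qualifications hold for almost every right-hand side (cf. [12]). It is therefore natural to ask for how many $r$ the statements (1.1) and (1.2) can fail. We prove the following.

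* On a separable space of dimension at least two, the possible sets of such $r$ are exactly the meagre analytic sets, both for (1.1) and for (1.2) (Theorem 3.1).
* Let $C\subset\mathbb R^n$, $n\ge2$, be a convex body with $0\notin{\rm int}(C)$. There is a Lipschitz function with $\partial_c\phi\equiv C$ whose level sets are $C^\infty$ hypersurfaces for all $r$ in a prescribed meagre $F_\sigma$ set, while all other sublevel sets have the closed cone generated by $C$ as their normal cone (Theorem 3.2). Hence (1.1) can fail by an infinite factor at every point of almost every level (Corollary 3.1).
* For locally Lipschitz functions on $\mathbb R^n$, $n\ge2$, without Clarke critical points, the failure sets of (1.2) are exactly the meagre $F_\sigma$ sets (Theorem 3.3).
* Without separability, (1.2) can fail at every point of the space. Among Hilbert spaces we find the exact density at which this begins (Theorem 3.4 and Corollary 3.2).
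* Fréchet BCQ can fail at some point of every level, already for a Lipschitz function on $\mathbb R^2$ without Clarke critical points (Theorem 4.1).

The constructions are the main content of the paper. Meagreness follows from a short category argument of the classical type used for generic continuity of set-valued maps (cf. [5]). The closest earlier result known to us is due to Giles and Sciffer [6]: on a separable space, the Clarke and upper Dini derivatives of a locally Lipschitz function agree at generic points. This gives (1.2) on a residual set of points, but such a set need not contain a whole level. Lipschitz functions with large or prescribed Clarke subdifferentials are known from Borwein and Wang [2] and Borwein, Moors and Wang [1]; see [4] for recent constructions. The new feature of Theorem 3.2 is that the normal cones of all sublevel sets are controlled as well.

Section 2 contains notation and three lemmas. Section 3 treats the Clarke normal cone and subdifferential, and Section 4 treats their Fréchet counterparts. Section 5 concludes the paper.

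## 2 Preliminaries

Let $X\neq\{0\}$ be a real Banach space. We write $B(x,\rho)$ for a closed ball, $B_{X^*}$ for the dual unit ball, and ${\rm dens}(X)$ for the least cardinality of a dense subset of $X$. The space $\mathbb R^n$ is Euclidean, with standard basis $e_1,\dots,e_n$. We set $d(x,\emptyset)=+\infty$. A convex body is a compact convex set with nonempty interior.

For a closed set $S$ and $x\in S$, the Clarke tangent cone $T_c(S,x)$ consists of all $h$ such that
$$d(z+th,S)/t\to0\quad\text{as } z\to x,\ z\in S,\ t\to0^+.$$
It is a closed convex cone, and its polar is the Clarke normal cone $N_c(S,x)$. For a proper lower semicontinuous $\phi$ and $x\in{\rm dom}(\phi)$, let
$$\partial_c\phi(x):=\{p:(p,-1)\in N_c({\rm epi}(\phi),(x,\phi(x)))\},$$
$$\partial_c^\infty\phi(x):=\{p:(p,0)\in N_c({\rm epi}(\phi),(x,\phi(x)))\}.$$
If $\phi$ is locally Lipschitz, then $\partial_c^\infty\phi(x)=\{0\}$, and $\partial_c\phi(x)$ is the weak$^*$ compact convex set with support function
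$$\phi^\circ(x,h):=\limsup_{z\to x,\ t\to0^+}\frac{\phi(z+th)-\phi(z)}t .$$
The function $\phi^\circ$ is upper semicontinuous. A point $x$ is *Clarke critical* if $0\in\partial_c\phi(x)$.

Besides the sum rule and the mean value theorem, we use the following facts from [3, Chapter 2]. Here $\phi$ is locally Lipschitz and $S$ is closed.

* **(F1)** $h\in T_c(S,x)$ if and only if $d(\cdot,S)^\circ(x,h)\le0$.
* **(F2)** If $\phi(x)=r$ and $0\notin\partial_c\phi(x)$, then $\{h:\phi^\circ(x,h)\le0\}\subset T_c(S_r,x)$ and $N_c(S_r,x)\subset[0,+\infty)\partial_c\phi(x)$. Both inclusions are equalities if $\phi$ is $C^1$ near $x$.
* **(F3)** In $\mathbb R^n$, $\partial_c\phi(x)$ is the convex hull of the limits of gradients along sequences that tend to $x$ and avoid any given null set.
* **(F4)** (Rockafellar [11].) If $S\subset\mathbb R^n$ and $h\in{\rm int}(T_c(S,x))$, then $z+th\in S$ for all $z\in S$ near $x$ and all small $t>0$.

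The end set of a nonempty convex set $C$ is
$$E[C]:=\{p\in\overline{[0,1]C}:\ tp\notin\overline{[0,1]C}\ \text{for all }t>1\}.$$

A set is *meagre* if it is a countable union of nowhere dense sets. A subset of a Polish space is *analytic* if it is the image of a Borel subset of a Polish space under a Borel map. Analytic sets are stable under Borel images, countable unions and countable intersections. Every analytic subset of $\mathbb R$ is the projection of a $G_\delta$ subset of $\mathbb R\times K_0$, where $K_0$ is the ternary Cantor set; see [9, Section 14].

We call $x\in{\rm dom}(\phi)$ **exceptional** if
$$\partial_c\phi(x)\cup\partial_c^\infty\phi(x)\not\subset N_c(S_{\phi(x)},x).$$
For locally Lipschitz $\phi$, this means that (1.2) fails. For such $\phi$, we call $x\in{\rm bd}(S_{\phi(x)})$ **defective** if, for some $\tau>0$, Clarke $\tau$-strong BCQ holds at $x$ although $d(0,E[\partial_c\phi(x)])<1/\tau$. Put
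$$\Lambda(\phi):=\{\phi(x):x\text{ is exceptional}\},\qquad\Delta(\phi):=\{\phi(x):x\text{ is defective}\}.$$
Since $N_c(S_r,x)$ is a closed cone, $E[\partial_c\phi(x)\cap N_c(S_r,x)]\subset E[\partial_c\phi(x)]$. Hence the implication "$\Leftarrow$" in (1.1) always holds, by [13, Theorem 3.1], and the defective points are exactly those where (1.1) fails for some $\tau$. They are exceptional by [13, Corollary 3.1], so $\Delta(\phi)\subset\Lambda(\phi)$.

The first lemma extends the equivalence in [13, Proposition 3.1] to lower semicontinuous functions.

**Lemma 2.1.** *Let $\phi$ be proper and lower semicontinuous, and let $\phi(x)=r\in\mathbb R$. Then $x$ is exceptional if and only if some $h\in T_c(S_r,x)$ satisfies $(h,0)\notin T_c({\rm epi}(\phi),(x,r))$. For locally Lipschitz $\phi$, the last condition reads $\phi^\circ(x,h)>0$.*

**Proof.** Every $(p,s)\in N_c({\rm epi}(\phi),(x,r))$ has $s\le0$. The first components therefore form the set $(0,+\infty)\partial_c\phi(x)\cup\partial_c^\infty\phi(x)$. So $x$ is not exceptional if and only if $\langle(p,s),(h,0)\rangle\le0$ for all such $(p,s)$ and all $h\in T_c(S_r,x)$. Now apply the bipolar theorem. In the locally Lipschitz case, $T_c({\rm epi}(\phi),(x,r))$ is the epigraph of $\phi^\circ(x,\cdot)$. $\Box$

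The next lemma is used to detect normals.

**Lemma 2.2.** *Let $\phi$ be $L$-Lipschitz and $\phi(x)=r$.*

(i) *Suppose that $z_j\to x$, $t_j\to0^+$, $\phi(z_j)\le r$ and $\phi(z_j+t_jh)\ge r+ct_j$ with a constant $c>0$. Then $h\notin T_c(S_r,x)$.*

(ii) *Suppose that $z_j\to x$, $\phi(z_j)=r$, $\phi$ is differentiable at $z_j$, and $\nabla\phi(z_j)\to p$. Then $p\in N_c(S_r,x)$.*

**Proof.** In (i), $d(z_j+t_jh,S_r)\ge ct_j/L$. In (ii), part (i) applies to every $h$ with $\langle p,h\rangle>0$, with $t_j$ chosen sufficiently small. $\Box$

The last lemma inserts affine pieces into a function by means of a standard logarithmic cut-off. Fix a $C^\infty$ function $\omega:\mathbb R\to[0,1]$ with $\omega=1$ on $(-\infty,-1]$, $\omega=0$ on $[0,+\infty)$ and $|\omega'|\le2$. For $\beta>0$ put
$$\kappa:=e^{-2/\beta},\qquad\theta(s):=\omega(\tfrac\beta2\ln s)\quad(s>0),\qquad\theta(0):=1 .$$
Then $\theta=1$ on $[0,\kappa]$, $\theta=0$ on $[1,+\infty)$, and $|s\theta'(s)|\le\beta$.

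**Lemma 2.3.** *Let $\psi$ be $L$-Lipschitz and $\rho>0$. Let $P\subset X$ have mutual distances at least $3\rho$, and let $p_z\in LB_{X^*}$ for $z\in P$. Define*
$$\tilde\psi(x):=\psi(x)+\sum_{z\in P}\theta\Big(\frac{\|x-z\|}\rho\Big)\big(\psi(z)+\langle p_z,x-z\rangle-\psi(x)\big).$$
*Then $\tilde\psi$ is locally Lipschitz, $|\tilde\psi-\psi|\le2L\rho$, and $\tilde\psi=\psi$ outside the closed set $\bigcup_{z\in P}B(z,\rho)$. For $z\in P$, one has $\tilde\psi=\psi(z)+\langle p_z,\cdot-z\rangle$ on $B(z,\kappa\rho)$ and*
$$\partial_c\tilde\psi(x)\subset{\rm co}\big(\partial_c\psi(x)\cup\{p_z\}\big)+2L\beta B_{X^*}\qquad\forall x\in B(z,\rho).\tag{2.1}$$
*If $X=\mathbb R^n$ and $\psi$ is $C^\infty$, then so is $\tilde\psi$.*

**Proof.** Only (2.1) needs an argument. Put $\chi:=\theta(\|\cdot-z\|/\rho)$, $\ell:=\psi(z)+\langle p_z,\cdot-z\rangle$ and $s:=\|x-z\|/\rho$. Near $x$,
$$\tilde\psi=(1-\chi(x))\psi+\chi(x)\ell+(\chi-\chi(x))(\ell-\psi).$$
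The Lipschitz modulus of the last term at $x$ is at most $\rho^{-1}|\theta'(s)|\,|\ell(x)-\psi(x)|\le2L|s\theta'(s)|\le2L\beta$. The sum rule gives (2.1). $\Box$

We shall iterate this lemma with a fixed $L$. Suppose that $\phi_j$ is obtained from $\phi_{j-1}$ with parameters $\kappa_j,\rho_j,P_j$, and that
$$2L\rho_j\le2^{-j}\kappa_i\rho_i\qquad(1\le i<j).\tag{2.2}$$
Then $\rho_j\to0$, the functions $\phi_j$ converge uniformly to some $\phi$, and
$$|\phi_k-\phi_j|\le2^{-j}\kappa_j\rho_j\quad(k\ge j\geq 1),\qquad|\phi-\phi_j|\le2^{-j}\kappa_j\rho_j.\tag{2.3}$$
In particular,
$$|\phi(x)-\phi_{j-1}(z)-\langle p_z,x-z\rangle|\le2^{-j}\kappa_j\rho_j\qquad\forall z\in P_j,\ x\in B(z,\kappa_j\rho_j).\tag{2.4}$$

## 3 Exceptional right-hand sides for the Clarke normal cone and subdifferential

We first describe $\Lambda(\phi)$ and $\Delta(\phi)$ in separable spaces. We then study failure on whole levels, and finally drop separability.

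### 3.1 Functions on separable spaces

The following proposition gives the restrictions that every function must obey.

**Proposition 3.1.** *Let $\phi$ be proper and lower semicontinuous on $X$.*

(i) *$\Lambda(\phi)$ is covered by at most ${\rm dens}(X)$ nowhere dense sets.*

(ii) *If $X$ is separable, then $\Lambda(\phi)$ is analytic. If $\phi$ is also locally Lipschitz, then $\Delta(\phi)$ is analytic.*

**Proof.** Let $D\subset X$ be dense and of cardinality ${\rm dens}(X)$.

(i) For $a,g\in D$ and $m,k\in\mathbb N$, let $O(a,g,m,k)$ be the interior of the set of all $s\in\mathbb R$ for which there are $z\in S_s$ and $t\in(0,1/k)$ with
$$\|z-a\|<1/k,\qquad d(z+tg,S_s)\ge2t/m .$$
The boundaries of these open sets are nowhere dense. We show that they cover $\Lambda(\phi)$.

Let $x$ be exceptional, let $r=\phi(x)$, and take $h$ from Lemma 2.1. Give $X\times\mathbb R$ the maximum norm. There are $m\in\mathbb N$, points $(z_i,s_i)\in{\rm epi}(\phi)$ tending to $(x,r)$, and $t_i\to0^+$ such that
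$$d\big((z_i+t_ih,s_i),{\rm epi}(\phi)\big)>3t_i/m .$$
For every $s\in[s_i,s_i+3t_i/m]$, it follows that $z_i\in S_s$ and $d(z_i+t_ih,S_s)\ge3t_i/m$. Choose $g,a_k\in D$ with $\|g-h\|<1/m$ and $\|a_k-x\|<1/k$. Then $r$ lies in the closure of $O(a_k,g,m,k)$ for every $k$.

Suppose that $r$ belonged to all these open sets. For each $k$ there would be $z\in S_r\cap B(x,2/k)$ and $t\in(0,1/k)$ with $d(z+th,S_r)\ge t/m$. This contradicts $h\in T_c(S_r,x)$. Hence $r$ lies on the boundary of one of them.

(ii) The function $f(y,r):=\min\{1,d(y,S_r)\}$ is continuous in $y$ and monotone in $r$, so it is Borel. By (F1), for $x\in S_r$ the relation $h\in T_c(S_r,x)$ is equivalent to
$$\inf_k\ \sup\Big\{\frac{f(z+th,r)-f(z,r)}t:\ z\in D,\ \|z-x\|<\tfrac1k,\ t\in\mathbb Q\cap(0,\tfrac1k)\Big\}\le0 .$$
This is a Borel condition on $(x,h,r)$. The same argument applies to the tangent cone of ${\rm epi}(\phi)$. Thus the pairs $(x,h)$ in Lemma 2.1 form a Borel set, and $\Lambda(\phi)$ is its image under the Borel map $(x,h)\mapsto\phi(x)$.

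Now let $\phi$ be locally Lipschitz and put $\sigma(x,g):=\max\{0,\phi^\circ(x,g)\}$. By [13, Theorem 3.3], Clarke $\tau$-strong BCQ at $x$ is equivalent to $d(g,T_c(S_{\phi(x)},x))\le\tau\sigma(x,g)$ for all $g\in X$. Hence $x$ is defective if and only if the following hold for some rational $\tau>0$:

* for every $k$, some $z\in D\cap B(x,1/k)$ has $\phi(z)>\phi(x)$;
* for all $g\in D$ and $k$, some $h\in T_c(S_{\phi(x)},x)$ has $\|g-h\|\le\tau\sigma(x,g)+1/k$;
* some $p\in[0,1]\partial_c\phi(x)$ has $\|p\|<1/\tau$ and $tp\notin[0,1]\partial_c\phi(x)$ for all rational $t>1$.

Here $p$ ranges over the weak$^*$ compact metrizable ball $\tau^{-1}B_{X^*}$. The relation $p\in[0,1]\partial_c\phi(x)$ is the Borel condition that $\langle p,g\rangle\le\sigma(x,g)$ for all $g\in D$. Each of the three conditions therefore defines an analytic set of points $x$, and $\Delta(\phi)$ is analytic. $\Box$

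The first main theorem shows that there are no other restrictions.

**Theorem 3.1.** *Let $X$ be separable with $\dim X\ge2$, and let $A\subset\mathbb R$. The following are equivalent:*

(i) *$A$ is meagre and analytic;*

(ii) *$A=\Lambda(\phi)$ for some proper lower semicontinuous $\phi$ on $X$;*

(iii) *$A=\Delta(\phi)$ for some locally Lipschitz $\phi$ on $X$;*

(iv) *$A=\Lambda(\phi)=\Delta(\phi)$ for some Lipschitz $\phi$ on $X$.*

**Proof.** Statement (iv) implies (ii) and (iii), and each of these implies (i) by Proposition 3.1. Assume (i). We first work in $\mathbb R^2$, with coordinates $(t,y)$, and fix $\delta\in(0,1/2)$.

*Step 1: coding the set $A$.* Cover $A$ by closed nowhere dense sets $F_1,F_2,\dots$. Put $K_i:=K_0+2i$ and $K:=\bigcup_{i\ge1}K_i$. The set $K$ is closed and null. Choose $G_\delta$ sets $G_i\subset\mathbb R\times K_i$ whose projections to the $t$-axis are $A\cap F_i$. Then $G:=\bigcup_iG_i$ projects onto $A$, and
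$$(\mathbb R\times K)\setminus G=\bigcup_{k\ge1}Z_k$$
with closed sets $Z_k\subset\mathbb R^2$.

Choose pairwise disjoint nondegenerate compact intervals $J\subset\mathbb R\setminus K$. Each has a *generation* $m\ge3$ and a *type* $k\in\{-1,0,1,\dots,m\}$, and we require the following.

* Generation $m$ is finite. Its intervals have length at most $1/m$ and lie in the closed $1/m$-neighbourhood of $K$.
* For each $y\in K_1\cup\dots\cup K_m$ and each type $k\le m$, some interval of generation $m$ and type $k$ lies in $[y-1/m,y+1/m]$.

This is done by induction on $m$, placing intervals near the points of a finite $1/(2m)$-net of $K_1\cup\dots\cup K_m$. There is room because $K$ is nowhere dense and the earlier intervals have positive distance from $K$. Each $J$ lies within $1/3$ of exactly one $K_i$. Denote this index by $i(J)$, and the midpoint of $J$ by $y_J$.

*Step 2: the function.* We set
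$$\phi(t,y):=t+\sum_Jw_J(t,y),$$
where $w_J$ is a $C^\infty$ function supported in $\mathbb R\times J$. Let $J$ have generation $m$.

If $J$ has type $-1$, take a smooth $\chi:\mathbb R\to[0,1]$ supported in $J$ and equal to $1$ on a nondegenerate interval $J'$. Put
$$w_J(t,y):=-2\eta\,\chi(y)\sin\frac{t-y/m}\eta,$$
where $\eta>0$ satisfies $2\eta\|\chi'\|_\infty\le1/m$ and $2\pi\eta m\le|J'|$. Write $\alpha=(t-y/m)/\eta$. On $\mathbb R\times J$ the partial derivatives of $\phi$ are
$$\phi_t=1-2\chi\cos\alpha,\qquad\phi_y=\tfrac2m\chi\cos\alpha-2\eta\chi'\sin\alpha .$$
Hence
$$\tfrac1m\phi_t+\phi_y\ge0,\qquad|\phi_y|\le\tfrac3m.\tag{3.1}$$
For every $r\in\mathbb R$ there is $y'\in J'$ with $(r-y'/m)/\eta\in2\pi\mathbb Z$, and then
$$\phi(r,y')=r,\qquad\nabla\phi(r,y')=(-1,2/m).\tag{3.2}$$

If $J$ has type $k\ge0$, put $w_J(t,y):=2^{-k}a(t)b(y)$. Here $a:\mathbb R\to[0,1]$ is smooth with bounded derivative, and

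* for $k=0$: $a(t)=0$ if $d(t,F_{i(J)})\le1/m$, and $a(t)=1$ if $d(t,F_{i(J)})\ge2/m$;
* for $k\ge1$: $a(t)=1$ if $d((t,y_J),Z_k)\le2/m$, and $a(t)=0$ if $d((t,y_J),Z_k)\ge3/m$.

The function $b$ is smooth and supported in $J$, with
$$b'(\mathbb R)=[-\delta,2],\qquad\|b\|_\infty(1+\|a'\|_\infty)\le1/m.$$
It is obtained by rescaling a fixed compactly supported function. On $\mathbb R\times J$ we have
$$|\phi_t-1|\le\tfrac13,\qquad-2^{-k}\delta\le\phi_y\le2^{1-k}.\tag{3.3}$$

The functions $w_J$ have disjoint supports and uniformly bounded gradients. The finite partial sums therefore have a common Lipschitz constant, and $\phi$ is Lipschitz. On $\mathbb R\times K$ we have $\phi(t,y)=t$. Outside this set the sum is locally finite, so $\phi$ is smooth there and has no exceptional points there, by (F2).

*Step 3: no point of $Z_k$ is exceptional.* Let $x=(r,y)\in Z_k$. By (3.2) and Lemma 2.2(ii), $(-1,0)\in N_c(S_r,x)$.

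For large $m$, take an interval $J\subset[y-1/m,y+1/m]$ of generation $m$ and type $k$. Its function $a$ equals $1$ on $[r-1/m,r+1/m]$. For $y'\in J$, the point $(r-2^{-k}b(y'),y')$ thus lies on level $r$, and the gradient there is $(1,2^{-k}b'(y'))$. Lemma 2.2(ii) gives
$$(1,2^{1-k})\in N_c(S_r,x),\qquad(1,-2^{-k}\delta)\in N_c(S_r,x).$$
These three normals generate $\mathbb R^2$ as a convex cone. So $N_c(S_r,x)=\mathbb R^2$, and $x$ is not exceptional.

*Step 4: $-e_2$ is tangent at every point of $G$.* Let $x=(r,y)\in G_i$, so that $r\in F_i$. Define $\psi$ like $\phi$, but omit all terms of type $0$. If $J$ has type $0$, $i(J)=i$ and $w_J(t,y')\ne0$, then $|t-r|>1/m\ge|w_J(t,y')|$. Consequently $S_r$ and $\{\psi\le r\}$ coincide near $x$.

Fix $k_0\in\mathbb N$. A term of type $k\ge1$ and generation $m$ is supported within $4/m$ of $Z_k$, and $x\notin Z_1\cup\dots\cup Z_{k_0}$. Also, any finitely many intervals stay away from $y$. Hence there is an open neighbourhood $V$ of $x$ on which all terms of generation at most $k_0$, and all terms of types $1,\dots,k_0$, vanish. We may assume that $S_r\cap V=\{\psi\le r\}\cap V$.

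Define $\lambda:\mathbb R\to[0,1/k_0]$ as follows. On intervals of type $-1$ and generation $m>k_0$, let $\lambda=1/m$. On intervals of type $k>k_0$, let $\lambda=2^{1-k}$. Elsewhere let $\lambda=0$. By (3.1) and (3.3),
$$\lambda(y')\psi_t(t,y')+\psi_y(t,y')\ge0\qquad\forall(t,y')\in V\setminus(\mathbb R\times K).$$
For $z=(t',y')\in S_r$ near $x$ and small $s\geq0$, the Lipschitz curve
$$\gamma(s):=\Big(t'-\int_0^s\lambda(y'-u)\,du,\ y'-s\Big)$$
stays in $V$. Since $K$ is null, $(\psi\circ\gamma)'\le0$ almost everywhere. Thus $\gamma(s)\in S_r$, and $d(z-se_2,S_r)\le s/k_0$. As $k_0$ was arbitrary, $-e_2\in T_c(S_r,x)$. Equivalently,
$$N_c(S_r,x)\subset\{p:p_2\ge0\}.\tag{3.4}$$

*Step 5: every point of $G$ is defective.* Keep $x=(r,y)\in G_i$. It is a boundary point of $S_r$ because $\phi(t,y)=t$.

There are numbers $t\notin F_i$ arbitrarily close to $r$. For each such $t$, intervals of type $0$ and large generation near $y$ have $a=1$ near $t$. Together with (3.2) and (F3), this gives
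$$(-1,0),\ (1,2),\ (1,-\delta)\in\partial_c\phi(x).$$
The triangle with these vertices contains $\{p:p_2\ge0,\ \|p\|\le1/2\}$. By (3.4), Clarke $2$-strong BCQ holds at $x$.

On the other hand, (3.1), (3.3) and (F3) give $\partial_c\phi(x)\subset\{p:p_2\ge-\delta\}$. Since $(0,-\delta/2)\in\partial_c\phi(x)$, the end set contains a point $(0,-s)$ with $0<s\le\delta$. Hence $d(0,E[\partial_c\phi(x)])\le\delta<1/2$, and $x$ is defective.

Thus $G$ is both the set of exceptional points and the set of defective points. Since $\phi(G)=A$, statement (iv) holds in $\mathbb R^2$.

*Step 6: general $X$.* Take a continuous linear surjection $Q:X\to\mathbb R^2$, and $c\ge1$ such that $c^{-1}\|p\|\le\|Q^*p\|\le c\|p\|$. Carry out the construction with $\delta<1/(2c^2)$.

Under an isomorphism $X\cong\mathbb R^2\times\ker Q$, the function $\phi\circ Q$ depends only on the first factor. Its subdifferentials, and the normal cones to its sublevel sets, are the images under $Q^*$ of those of $\phi$. Its exceptional points therefore form $Q^{-1}(G)$. At these points Clarke $2c$-strong BCQ holds, while the end set has distance at most $c\delta<1/(2c)$ from the origin. So they are defective. $\Box$

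**Remark 3.1.** On a separable space, assumption (1.2) can be deleted from [13, Corollaries 3.1, 3.4, 3.5 and Theorem 3.4(ii)] for all right-hand sides outside a meagre set, simultaneously at all the points concerned. Theorem 3.1 shows that, in dimension at least two, the set that must be excluded for [13, Corollary 3.1] can have full Lebesgue measure and need not be Borel.

### 3.2 Functions with a constant Clarke subdifferential

The exceptional points constructed above are confined to $\mathbb R\times K$. The next theorem produces failure on whole levels, even though those levels are smooth.

**Theorem 3.2.** *Let $n\ge2$, let $C\subset\mathbb R^n$ be a convex body with $0\notin{\rm int}(C)$, and let $M\subset\mathbb R$ be a meagre $F_\sigma$ set. There is a Lipschitz surjection $\phi:\mathbb R^n\to\mathbb R$ such that $\partial_c\phi(x)=C$ for all $x$, ${\rm bd}(S_r)=\phi^{-1}(r)$ for all $r$, and the following hold.*

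(i) *If $r\in M$, then ${\rm bd}(S_r)$ is a $C^\infty$ hypersurface. At each of its points, $N_c(S_r,x)=[0,+\infty)q$ for some $q$ in a compact subset of ${\rm int}(C)$ that depends only on $r$.*

(ii) *If $r\notin M$, then $N_c(S_r,x)=\overline{[0,+\infty)C}$ for every $x\in{\rm bd}(S_r)$.*

**Proof.** After a rotation, we may assume that $\langle q,e_n\rangle>0$ for all $q\in{\rm int}(C)$. Put $L:=\max_{q\in C}\|q\|$. Call a $C^\infty$ function *admissible* if its gradients lie in a compact convex subset of ${\rm int}(C)$.

*Step 1: a schedule of levels and gradients.* Write $M=\bigcup_kF_k$ with increasing closed nowhere dense sets $F_k$. For each $k$, cover $\mathbb R\setminus F_k$ by countably many compact intervals $I$. Place each in a bounded open interval $J\subset\mathbb R\setminus F_k$, so that every point belongs to only finitely many of these $J$. Enumerate all the resulting triples as $(I_j,J_j,k_j)$, $j\geq1$.

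Let $C_0$ be a countable dense subset of ${\rm int}(C)$. Let $(q^k)$ list each element of $C_0$ infinitely often, and put $p^j:=q^{k_j}$. Then:

* each $r\in M$ belongs to only finitely many $J_j$;
* for $r\notin M$ and $p\in C_0$, there are infinitely many $j$ with $r\in I_j$ and $p^j=p$.

*Step 2: the construction.* Let $\phi_0$ be linear with gradient in ${\rm int}(C)$. Suppose that $\psi:=\phi_{j-1}$ is admissible, with gradients in the compact convex set $D\subset{\rm int}(C)$. Then $\partial\psi/\partial x_n\ge a$ for some $a>0$. Choose $\beta>0$ so that
$${\rm co}(D\cup\{p^j\})+B(0,2L\beta)\subset{\rm int}(C).\tag{3.5}$$
Put $\kappa_j:=e^{-2/\beta}$ and fix an integer $N\ge3L\,2^j/\kappa_j$.

Let $\rho>0$. For $m\in\mathbb Z^{n-1}$ and $l\in\mathbb Z$, let $z(m,l)$ be the unique point of the line $\{3\rho m\}\times\mathbb R$ at which
$$\psi=3L\rho\,(l+m_1/N).$$
These points have mutual distances at least $3\rho$. The shift $m_1/N$ ensures that every level passes very close to some of them. Precisely, there is $R$, independent of $\rho$, such that whenever $|\psi(x)-r|\le(2L+1)\rho$, some $z=z(m,l)$ satisfies
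$$|\psi(z)-r|\le2^{-j}\kappa_j\rho,\qquad\|z-x\|\le R\rho.\tag{3.6}$$
To see this, choose $i\in\mathbb Z$ with $|r-3L\rho i/N|\le3L\rho/N$. Choose $m$ with $m_1\equiv i\pmod N$ and $\|3\rho m-(x_1,\dots,x_{n-1})\|\le3\rho(N+n)$. Put $l:=(i-m_1)/N$. The first inequality in (3.6) is then immediate. The second follows from
$$a|z_n-x_n|\le|\psi(z)-\psi(3\rho m,x_n)|\le\rho+(2L+1)\rho+3L\rho(N+n).$$

Let $3d_j>0$ be the distance from $I_j$ to $\mathbb R\setminus J_j$. Fix $\rho=\rho_j$ satisfying (2.2) and
$$R\rho_j\le1/j,\qquad\rho_j\le d_j,\qquad2L\rho_j\le2^{-j}d_j.$$
Let $P_j$ consist of the points $z=z(m,l)$ with $d(\psi(z),I_j)\le d_j$. Apply Lemma 2.3 with $p_z=p^j$ to obtain $\phi_j$. It is admissible by (2.1) and (3.5).

On the balls $B(z,\rho_j)$, $z\in P_j$, the values of $\psi$ have distance at least $d_j$ from $\mathbb R\setminus J_j$. Therefore
$$|\phi_j(x)-\phi_{j-1}(x)|\le2^{-j}|\phi_{j-1}(x)-r|\qquad\forall x\in\mathbb R^n,\ r\notin J_j.\tag{3.7}$$

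Let $\phi:=\lim\phi_j$. Since $\phi-\phi_0$ is bounded and continuous, $\phi$ is surjective. With $\sigma_C$ the support function of $C$, admissibility gives in the limit
$$\phi(x+h)-\phi(x)\le\sigma_C(h)\qquad\forall x,h.\tag{3.8}$$
Thus $\phi$ is Lipschitz and $\partial_c\phi(x)\subset C$ for all $x$.

*Step 3: levels in $M$.* Let $r\in M$, and choose $j_0$ so that $r\notin J_j$ for $j>j_0$. Since $\prod_{j\ge1}(1-2^{-j})>0$, (3.7) shows that $\phi-r$ and $\phi_{j_0}-r$ have the same sign at every point. So $S_r=\{\phi_{j_0}\le r\}$ and $\phi^{-1}(r)=\phi_{j_0}^{-1}(r)$. Now (F2) gives (i), with $q=\nabla\phi_{j_0}(x)$.

*Step 4: levels outside $M$.* Let $\phi(x)=r\notin M$ and $p\in C_0$. Consider the infinitely many $j$ with $r\in I_j$ and $p^j=p$. By Lemma 2.3 and (2.3), $|\phi_{j-1}(x)-r|\le(2L+1)\rho_j$. Thus (3.6) supplies points $z_j\in P_j$ with $z_j\to x$. Put $t_j:=\kappa_j\rho_j$. For every unit vector $h$, (2.4) and (3.6) give
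$$\big|\phi(z_j\pm t_jh)-r\mp t_j\langle p,h\rangle\big|\le2^{1-j}t_j.\tag{3.9}$$
It follows that $\phi^\circ(x,h)\ge\langle p,h\rangle$. Since $C_0$ is dense in $C$, we obtain $\partial_c\phi(x)=C$.

If $\|h\|=1$ and $\sigma_C(h)>0$, choose $p\in C_0$ with $\langle p,h\rangle>0$. By (3.9), Lemma 2.2(i) applies to the points $z_j-t_jh$ and the steps $2t_j$, so $h\notin T_c(S_r,x)$. If $\sigma_C(h)\le0$, then $h\in T_c(S_r,x)$ by (3.8). Hence $T_c(S_r,x)=\{h:\sigma_C(h)\le0\}$, and taking polars gives (ii).

On every level the normal cones are nontrivial, so ${\rm bd}(S_r)=\phi^{-1}(r)$. In particular, $\phi$ is constant on no ball. The image of each ball thus contains an interval, and $\{x:\phi(x)\notin M\}$ is dense by Baire's theorem. Upper semicontinuity of $\phi^\circ$ now gives $\partial_c\phi(x)=C$ everywhere. $\Box$

Taking for $C$ a ball with the origin on its boundary shows that (1.1) cannot be saved by allowing a loss in the constant.

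**Corollary 3.1.** *For every $n\ge2$ there are a Lipschitz surjection $\phi:\mathbb R^n\to\mathbb R$ and a meagre set $M\subset\mathbb R$ with null complement such that:*

(i) *for $r\in M$, Clarke strong BCQ holds at every point of ${\rm bd}(S_r)$, with a constant depending only on $r$;*

(ii) *for every $x$, $d(0,E[\partial_c\phi(x)])=0$, and the inequality $\phi^\circ(x,h)\le0$ has no global error bound;*

(iii) *for $r\notin M$, Clarke BCQ fails at every point of ${\rm bd}(S_r)$.*

**Proof.** Let $M$ be the complement of a dense $G_\delta$ null set, and apply Theorem 3.2 with $C=B(e_n,1)$. Part (i) holds because the vectors $q$ in Theorem 3.2(i) are bounded away from zero.

For (ii), note that $E[C]={\rm bd}(C)\setminus\{0\}$ and $\phi^\circ(x,h)=h_n+\|h\|$. The solution set of $\phi^\circ(x,h)\le0$ is the ray generated by $-e_n$. For $s>0$, the point $h=se_1-e_n$ has distance $s$ from this ray, whereas $\phi^\circ(x,h)\le s^2/2$. So the distance is not bounded by any multiple of $\max\{0,\phi^\circ(x,h)\}$.

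For (iii), the normal cone is $\{p:p_n\ge0\}$, while $[0,+\infty)C=\{p:p_n>0\}\cup\{0\}$. $\Box$

**Remark 3.2.** For this function, the conclusions of [13, Corollary 3.1 and Theorem 3.4(ii)] are false at every point of almost every level. On the remaining levels, which form a residual set, $T_c(S_r,x)=\{h:\phi^\circ(x,h)\le0\}$ and yet Clarke BCQ fails. So the equivalence in [13, Theorem 3.2(ii)], proved there under the hypothesis $0\notin\partial_c\phi(x)$, is false at every point of those levels.

Excluding critical points simplifies the structure of $\Lambda(\phi)$, but still allows it to contain any given meagre set.

**Theorem 3.3.** *Let $n\ge2$ and $A\subset\mathbb R$. Then $A=\Lambda(\phi)$ for some locally Lipschitz $\phi$ on $\mathbb R^n$ without Clarke critical points if and only if $A$ is a meagre $F_\sigma$ set. In that case $\phi$ can be chosen Lipschitz, with every point of $\phi^{-1}(A)$ defective.*

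**Proof.** The sufficiency part. Apply Theorem 3.2 with $M=A$ and $C=B(2e_n,1)$. Levels outside $A$ contain no exceptional point.

If $\phi(x)\in A$, the normal cone at $x$ is a ray through ${\rm int}(C)$. It meets ${\rm bd}(C)$ at distances $s_1<s_2$ from the origin, where $s_1s_2=3$. Thus Clarke $(1/s_2)$-strong BCQ holds, and $s_2>\sqrt3$. The points where rays from the origin are tangent to $C$ belong to $E[C]$ and have norm $\sqrt3$. Hence $x$ is defective.

The necessity part. Meagreness follows from Proposition 3.1. For $a,h\in\mathbb Q^n$ and rational $\varepsilon>0$, define the compact set
$$Y:=\{x\in B(a,\varepsilon):\phi^\circ(x,h)\ge\varepsilon\}$$
and the open set
$$O:=\{r:\ \phi(z)<r<\phi(z+th)\ \text{for some }z,t\text{ with }\|z-a\|<2\varepsilon,\ 0<t<\varepsilon\}.$$
We show that $\Lambda(\phi)$ is the union of the countably many compact sets $\phi(Y)\setminus O$.

Let $x\in Y$ and $r=\phi(x)\notin O$. Since $\phi$ has no local minima, $S_r$ is the closure of $\{\phi<r\}$. Therefore $z+th\in S_r$ whenever $z\in S_r$, $\|z-a\|<2\varepsilon$ and $0<t<\varepsilon$. So $h\in T_c(S_r,x)$, and $x$ is exceptional by Lemma 2.1.

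Conversely, let $x$ be exceptional and $r=\phi(x)$. By (F2), $T_c(S_r,x)$ contains the nonempty open set $\{h:\phi^\circ(x,h)<0\}$, so it is the closure of its interior. Lemma 2.1 then gives a rational $h\in{\rm int}(T_c(S_r,x))$ with $\phi^\circ(x,h)>0$. By (F4), there is a rational $\varepsilon\in(0,\phi^\circ(x,h))$ such that $z+th\in S_r$ for all $z\in S_r\cap B(x,3\varepsilon)$ and $t\in(0,\varepsilon)$. For any rational $a\in B(x,\varepsilon)$, we obtain $r\in\phi(Y)\setminus O$. $\Box$

### 3.3 Functions on nonseparable spaces

A *bounded biorthogonal system* is a family $(h_\gamma,p_\gamma)_{\gamma\in\Gamma}$ in $X\times X^*$ such that $\langle p_\gamma,h_\gamma\rangle=1$, $\langle p_\gamma,h_{\gamma'}\rangle=0$ for $\gamma\ne\gamma'$, and $\sup_\gamma\|h_\gamma\|\|p_\gamma\|<+\infty$. In a space with such a system of cardinality ${\rm dens}(X)$, the bound in Proposition 3.1(i) is attained in the following sense.

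**Theorem 3.4.** *Suppose that $X$ has a bounded biorthogonal system indexed by an infinite set $\Gamma$. Let $F_\gamma\subset\mathbb R$, $\gamma\in\Gamma$, be closed and nowhere dense. There is a Lipschitz surjection $\phi:X\to\mathbb R$ without Clarke critical points such that every $x$ with $\phi(x)\in\bigcup_\gamma F_\gamma$ is exceptional.*

**Proof.** After reindexing, we may assume that the system has one further pair $(e,p_0)$. Normalize so that all functionals have norm $1$ and all vectors have norm at most $K$, where $K\ge1$. Then $\|h_\gamma-h_{\gamma'}\|\ge1$ for $\gamma\ne\gamma'$.

Put $u_\gamma:=2h_\gamma-e$, so that $\|u_\gamma\|\le3K$. At $u_\gamma$, the functional $p_0+p_\gamma$ takes the value $1$. The functionals $p_0$ and $p_0+p_{\gamma'}$, $\gamma'\ne\gamma$, take the value $-1$.

Let $L=3$. Choose $\beta_j>0$ with $\sum_j6\beta_j\le1/(6K)$, put $\kappa_j=e^{-2/\beta_j}$, and choose $\rho_j$ satisfying (2.2). Start with $\phi_0:=p_0$.

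At step $j$, take a maximal set $Y_j\subset X$ with mutual distances at least $(6K+3)\rho_j$. The points
$$z=y+3\rho_jh_\gamma\qquad(y\in Y_j,\ \gamma\in\Gamma)$$
have mutual distances at least $3\rho_j$. Call $\gamma$ the *label* of $z$. Include $z$ in $P_j$ if
$$d(\phi_{j-1}(z),F_\gamma)>10\rho_j.$$
Apply Lemma 2.3 with $p_z:=p_0+p_\gamma$ to obtain $\phi_j$.

Let $\Gamma_k(x)$ be the finite set of labels of those $z\in P_j$, $j\le k$, for which $x\in B(z,\rho_j)$. Induction with (2.1) gives
$$\partial_c\phi_k(x)\subset p_0+{\rm co}\big(\{0\}\cup\{p_\gamma:\gamma\in\Gamma_k(x)\}\big)+\Big(\sum_{j\le k}6\beta_j\Big)B_{X^*}.\tag{3.10}$$
In particular, $\phi_k$ is $3$-Lipschitz, so the construction continues. Also $\phi_k(x-se)\le\phi_k(x)-s/2$ for $s\ge0$. The uniform limit $\phi$ inherits both properties. It is therefore surjective and has no Clarke critical points.

Fix $\gamma$ and $r\in F_\gamma$. We first show that
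$$S_r+[0,+\infty)u_\gamma\subset S_r.\tag{3.11}$$
If $z\in P_j$ has label $\gamma$, $x\in B(z,\rho_j)$ and $k\ge j$, then Lemma 2.3 and (2.3) give
$$|\phi_k(x)-\phi_{j-1}(z)|\le\rho_j+6\rho_j+3\rho_j,$$
and so $\phi_k(x)\notin F_\gamma$. Hence $\phi_k(x)=r$ implies $\gamma\notin\Gamma_k(x)$, and then $\phi_k^\circ(x,u_\gamma)\le-1/2$ by (3.10).

Thus $\phi_k$ cannot cross the value $r$ upwards in the direction $u_\gamma$. That is, $\phi_k(x)\le r$ implies $\phi_k(x+tu_\gamma)\le r$ for all $t\ge0$. If $x\in S_r$ and $s>0$, then $\phi_k(x-se)\le r$ for large $k$. It follows that $\phi(x-se+tu_\gamma)\le r$. Letting $s\to0$ proves (3.11).

We next show that $\phi^\circ(x,u_\gamma)\ge1$ for all $x$. Since $\phi$ is strictly increasing along $e$, the points with $\phi(x)\notin F_\gamma$ are dense. By upper semicontinuity, it suffices to consider such a point $x$. Maximality of $Y_j$ gives points $z_j\in Y_j+3\rho_jh_\gamma$ with $z_j\to x$. As $\phi_{j-1}(z_j)\to\phi(x)\notin F_\gamma$, we have $z_j\in P_j$ for large $j$. With $t_j:=\kappa_j\rho_j/\|u_\gamma\|$, (2.4) gives
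$$\frac{\phi(z_j+t_ju_\gamma)-\phi(z_j)}{t_j}\ge1-2^{1-j}\|u_\gamma\|,$$
which proves the claim.

If $\phi(x)=r\in F_\gamma$, then $u_\gamma\in T_c(S_r,x)$ by (3.11), and $\phi^\circ(x,u_\gamma)>0$. By Lemma 2.1, $x$ is exceptional. $\Box$

Let ${\rm cov}(\mathcal M)$ be the least number of nowhere dense sets that cover $\mathbb R$. Let ${\rm add}(\mathcal M)$ be the least number of nowhere dense subsets of $\mathbb R$ whose union is not meagre. Then $\aleph_1\le{\rm add}(\mathcal M)\le{\rm cov}(\mathcal M)\le2^{\aleph_0}$.

**Corollary 3.2.** (i) *On each of $\ell^\infty$ and $L^\infty[0,1]$ there is a Lipschitz function without Clarke critical points for which (1.2) fails at every point.*

(ii) *A Hilbert space $H$ carries a Lipschitz function for which (1.2) fails at every point if and only if ${\rm dens}(H)\ge{\rm cov}(\mathcal M)$.*

(iii) *The set $\Lambda(\phi)$ is meagre for every Lipschitz $\phi$ on a Hilbert space $H$ if and only if ${\rm dens}(H)<{\rm add}(\mathcal M)$.*

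**Proof.** Both spaces in (i) contain an isometric copy of $\ell^1(\Gamma)$ with $|\Gamma|=2^{\aleph_0}$. Extending its coordinate functionals gives a bounded biorthogonal system. Apply Theorem 3.4 with the singletons of $\mathbb R$ as the sets $F_\gamma$.

In (ii) and (iii), the examples come from Theorem 3.4 applied to an orthonormal basis. If ${\rm dens}(H)<{\rm add}(\mathcal M)$, then $\Lambda(\phi)$ is meagre by Proposition 3.1(i). If ${\rm dens}(H)<{\rm cov}(\mathcal M)$, the same proposition shows that $\Lambda(\phi)$ contains no open interval. It therefore cannot contain the range of a nonconstant continuous function. Constant functions have no exceptional points. $\Box$

## 4 Exceptional right-hand sides for the Fréchet normal cone and subdifferential

Recall that $p\in\hat N(S,x)$ means $\langle p,z-x\rangle\le o(\|z-x\|)$ as $z\to x$ in $S$. Likewise, $p\in\hat\partial\phi(x)$ means $\phi(z)\ge\phi(x)+\langle p,z-x\rangle+o(\|z-x\|)$. In [13], the *Fréchet BCQ* at $x\in{\rm bd}(S_r)$ is the equality
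$$\hat N(S_r,x)=[0,+\infty)\hat\partial\phi(x).\tag{4.1}$$

Let $\phi$ be locally Lipschitz on a separable space and have no Clarke critical points. By Proposition 3.1 and (F2), the Clarke analogue of (4.1) holds on all of ${\rm bd}(S_r)$ for every $r$ outside a meagre set. The next theorem shows that (4.1) itself need not hold on all of ${\rm bd}(S_r)$ for any $r$.

**Theorem 4.1.** *The function*
$$\phi(t,y):=t-\tfrac12w(t,y),\qquad w(t,y):=\sup_{k\ge1}100^{-k}\max\{0,\sin(100^kt-10^ky)\},$$
*is Lipschitz on $\mathbb R^2$, has no Clarke critical points, and satisfies Clarke $2$-strong BCQ at every point of every level. For every $r\in\mathbb R$, there is $x\in{\rm bd}(S_r)$ with $e_1\in\hat N(S_r,x)$ and $\hat\partial\phi(x)=\emptyset$.*

**Proof.** The function $w$ is $1$-Lipschitz in each variable. Hence $\phi$ is Lipschitz, and every Clarke subgradient has first coordinate at least $1/2$. The assertions about Clarke critical points and strong BCQ follow from this and (F2).

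Fix $r$. Choose nested compact intervals $Y_k$ of length $\frac\pi210^{-k}$ such that
$$100^kr-10^ky\in[-\tfrac{3\pi}4,-\tfrac\pi4]+2\pi\mathbb Z\qquad\forall y\in Y_k.$$
This is possible because the next phase, $100^{k+1}r-10^{k+1}y$, varies by $5\pi$ over $Y_k$. Let $\bar y\in\bigcap_kY_k$ and $x:=(r,\bar y)$.

If the $k$th term of $w(r,y)$ is positive, then $|y-\bar y|>\frac\pi410^{-k}$. Consequently
$$w(r,y)\le2|y-\bar y|^2\qquad\forall y\in\mathbb R.$$
In particular, $\phi(x)=r$, and $x\in{\rm bd}(S_r)$ because $\phi$ is strictly increasing in $t$. If $(t,y)\in S_r$ and $t\ge r$, then
$$t-r\le\tfrac12w(t,y)\le\tfrac12(t-r)+|y-\bar y|^2 .$$
Thus $t-r\le2|y-\bar y|^2$ on $S_r$, which gives $e_1\in\hat N(S_r,x)$.

Suppose that $p\in\hat\partial\phi(x)$. Since $\phi(t,y)\le t$ with equality at $x$, we must have $p=e_1$. It follows that $w(t,\bar y)=o(|t-r|)$ as $t\to r$. But for each $k$ there is $t_k$ with $0<|t_k-r|\le\pi100^{-k}$ at which $\sin(100^kt_k-10^k\bar y)=1$. Then $w(t_k,\bar y)\ge|t_k-r|/\pi$, a contradiction. $\Box$

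## 5 Conclusion

On a separable space, the inclusion assumed by Wei and Yao holds automatically for a residual set of right-hand sides. In dimension at least two nothing more is true: every meagre analytic set is the exact failure set of both the inclusion and the end set criterion for some Lipschitz function. Already in the plane, the criterion can fail by an infinite factor at every point of almost every level, and Fréchet BCQ can fail somewhere on every level.

In spaces with a bounded biorthogonal system of cardinality ${\rm cov}(\mathcal M)$, the inclusion can fail everywhere. We have not determined whether this happens in every Banach space of at least that density. Our nonseparable examples concern the inclusion (1.2) only, and we make no claim there about the criterion (1.1).

## References

[1] Borwein, J.M., Moors, W.B., Wang, X.: Generalized subdifferentials: a Baire categorical approach. Trans. Amer. Math. Soc. 353, 3875–3893 (2001)

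[2] Borwein, J.M., Wang, X.: Lipschitz functions with maximal Clarke subdifferentials are generic. Proc. Amer. Math. Soc. 128, 3221–3229 (2000)

[3] Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

[4] Daniilidis, A., Deville, R., Tapia-García, S.: All convex bodies are in the subdifferential of some everywhere differentiable locally Lipschitz function. arXiv:2405.09206 (2024)

[5] Fort, M.K.: Points of continuity of semi-continuous functions. Publ. Math. Debrecen 2, 100–102 (1951)

[6] Giles, J.R., Sciffer, S.: Locally Lipschitz functions are generically pseudo-regular on separable Banach spaces. Bull. Austral. Math. Soc. 47, 205–212 (1993)

[7] Hu, H.: Characterizations of the strong basic constraint qualifications. Math. Oper. Res. 30, 956–965 (2005)

[8] Huang, L., He, Q., Wei, Z.: BCQ and strong BCQ for nonconvex generalized equations with applications to metric subregularity. arXiv:1502.06317

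[9] Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)

[10] Li, M.H., Meng, K.W., Yang, X.Q.: On error bound moduli for locally Lipschitz and regular functions. arXiv:1608.03360 (2016)

[11] Rockafellar, R.T.: Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$. Nonlinear Anal. 3, 145–154 (1979)

[12] Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4, 425–430 (1979)

[13] Wei, Z., Yao, J.-C.: On constraint qualifications of a nonconvex inequality. arXiv:1703.03966 (2017)

[14] Zheng, X.Y., Ng, K.F.: Metric regularity and constraint qualifications for convex inequalities on Banach spaces. SIAM J. Optim. 14, 757–772 (2004)
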